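\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sad}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trapped at Saddle Points by Stochastic Momentum:\\ An Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lin and Abernethy showed that, for very small step sizes $\eta$, SGD with heavy ball momentum $\beta$ escapes a saddle point of curvature $-\epsilon$ in $\tilde O((1-\beta)/(\eta\epsilon))$ steps. We determine how far this speed-up extends. Consider $L$-smooth objectives that are $\epsilon$-strongly concave in one block of variables and convex in the other, with mixed Hessian block of norm at most $b$, under additive i.i.d.\ noise. We show that escape is governed by the number
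\[
\Theta=\frac{\eta(1+\beta)}{2(1-\beta)^2}\Big(L+\frac{b^2}{\epsilon}\Big).
\]
If $\Theta<1$, the escape time above holds in every dimension, with no assumption on the trajectory. If $\Theta>1$ and $\epsilon$ is small, we construct an objective in dimension $3d+1$ on which the method stays at the saddle for $e^{\Omega(d)}$ steps, although the noise along the escape direction is bounded below independently of $d$. For every $\beta>0$ there is such a trap that plain SGD escapes quickly, with the same step size or the same effective step size. When the noise may be large and the step size is tuned, the worst-case escape time is proportional to $1/(1-\beta)$, so the effect of momentum is reversed.
\end{abstract}

\section{Introduction}

SGD with heavy ball momentum \cite{P64} is the iteration
\begin{equation}\label{eq:alg}
g_t=\nabla f(w_t)+\xi_t,\qquad m_t=\beta m_{t-1}+g_t,\qquad w_{t+1}=w_t-\eta m_t,
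\end{equation}
where $m_{-1}=0$, $\eta>0$, $\beta\in[0,1)$, and $\xi_t$ is the gradient noise. Wang, Lin and Abernethy \cite{WLA} proposed to explain its success by its behavior at saddle points. They study a variant that occasionally takes a longer step. From a point with $\|\nabla f\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f)\le-\epsilon$, they show that it lowers the expected objective within
\begin{equation}\label{eq:wla}
\tilde O\Big(\frac{1-\beta}{\eta\epsilon}\Big)
\end{equation}
iterations, regardless of the dimension. Their noise assumption is adapted from \cite{DKLH}.

\begin{definition}[\cite{WLA}]
The momentum has \textbf{Correlated Negative Curvature (CNC)} with parameter $\gamma$ at time $t$ if $\E_t[\ip{m_t}{v_t}^2]\ge\gamma$, where $v_t$ is a unit eigenvector for the smallest eigenvalue of $\nabla^2f(w_t)$.
\end{definition}

They also assume three properties of the trajectory, called APAG, APCG and GrACE, a step size $\eta=O(\epsilon^5)$, and six upper bounds on $\beta$. They regard the bounds on $\beta$ as minor, and several as artifacts of the proof. On a quadratic saddle, (\ref{eq:wla}) does hold far outside their range. This raises a question: \emph{how large can $\eta$ and $\beta$ be before (\ref{eq:wla}) fails, and what happens then?} One might expect the benefit of momentum to level off. We show that momentum can instead make the saddle point stable.

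\medskip\noindent\textbf{Contribution:}
We find the exact limit of (\ref{eq:wla}) on concave--convex saddles with additive noise.
\begin{itemize}
\item For $\Theta<1$, the bound (\ref{eq:wla}) holds without long steps and without the three trajectory properties (Theorem~\ref{thm:escape}).
\item For $\Theta>1$ and small $\epsilon$, no dimension-free bound exists. Escape can take $e^{\Omega(d)}$ steps while the smoothness, noise and CNC constants stay fixed (Theorem~\ref{thm:trap}).
\item The sharp constant gives an exponential separation from plain SGD for every $\beta>0$ (Corollary~\ref{cor:sep}).
\item With large noise, the best worst-case escape time over all step sizes is of order $L^2/((1-\beta)\epsilon^2)$, times a logarithm (Corollary~\ref{cor:tuned}). Momentum multiplies the escape time by $1-\beta$, but it multiplies the largest safe step size by about $(1-\beta)^2$.
\end{itemize}

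\noindent\textbf{Notation:}
We write $\E_t$ for expectation given $\xi_0,\dots,\xi_{t-1}$. The letter $C$ denotes absolute constants, and a subscript shows any further dependence. The \emph{effective step size} and the \emph{effective mass} are
\[
h:=\frac{\eta}{1-\beta},\qquad \mu:=\frac{\eta(1+\beta)}{2(1-\beta)^2}.
\]
Thus $\Theta=\mu(L+b^2/\epsilon)$ and $(1-\beta)\mu\le h\le2(1-\beta)\mu$. For a sequence $w$, put $\dot w_t:=w_t-w_{t-1}$ and $\D w_t:=(\dot w_{t+1}-\beta\dot w_t)/\eta$. Then (\ref{eq:alg}) reads $\D w_t=-\nabla f(w_t)-\xi_t$, with $\dot w_0=0$.

\section{Background}

\subsection{A thought experiment}\label{sec:idea}

The following calculation is only motivation. Take a scalar $x$, a vector $z$, and the time-varying quadratic
\[
-\tfrac\epsilon2x^2+b\,x\ip{n_t}{z}+\tfrac L2\ip{n_t}{z}^2,
\]
where $n_t$ is a moving unit vector with $\ip{n_t}{n_{t-k}}=Q(k)$. At every instant the curvature along $x$ is $-\epsilon$. Suppose that $n_t$ moves slowly and has no zero-frequency component. The latter means $\sum_{k\in\mathbb Z}Q(k)=0$, that is, $\sum_{k\ge1}Q(k)=-\frac12$.

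Freeze $x$ and suppose that $s=\ip{n_t}{z_t}$ has settled to a constant. The gradient in $z$ is $(bx+Ls)n_t$, and a gradient of age $k$ enters the iterate with weight $-h(1-\beta^k)$. Hence
\[
s=-(bx+Ls)\,h\sum_{k\ge1}(1-\beta^k)Q(k)\approx(bx+Ls)\,h\Big(\frac12+\frac{\beta}{1-\beta}\Big)=\mu(bx+Ls).
\]
For $\mu L<1$, the force on $x$ is therefore $\epsilon x-bs\approx\big(\epsilon-\frac{\mu b^2}{1-\mu L}\big)x$. It points back to the saddle exactly when $\Theta>1$. The effect resembles Kapitza's inverted pendulum, which is held upright by vibration \cite{K51}.

A fixed objective can produce this vibration from white noise. Feed the same noise to two quadratic wells of different curvature, and let $n_t$ be proportional to the difference of their gradients. The two gradients respond identically to a constant force, so the zero frequency cancels. In high dimension, the inner products $\ip{n_t}{n_{t-k}}$ stay close to their means for an exponentially long time.

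\subsection{Related works}

\textbf{Heavy ball method:}
The quantity $\mu$ has appeared in two other roles. Ghosh et al.\ \cite{GLZW} show that, over a fixed time horizon, heavy ball tracks the gradient flow of $f+\frac\mu2\|\nabla f\|^2$. Also, $\mu L<1$ is a sufficient condition for convergence to a minimizer under sector-bounded gradients, obtained from the circle criterion \cite{UPS} and from passivity \cite{MF}. Our proofs use the same passivity inequality. To our knowledge, its consequences for saddle points and the matching construction are new. For small step sizes, momentum behaves like SGD with step size $h$ \cite{WMWLL}. Corollary~\ref{cor:sep} shows that escape times can nevertheless differ exponentially.

\medskip\noindent\textbf{Escaping saddle points:}
Besides \cite{WLA}, the factor $1-\beta$ was derived in a diffusion limit in \cite{LCZZ}. Stochastic momentum avoids saddles asymptotically when the step size decays \cite{BBHS}. The finite-time guarantees for SGD in \cite{DKLH,FLZ,JNGKJ} cover general nonconvex objectives. They use steps so small that the Hessian is nearly constant during an escape, for instance $\eta=\tilde O(\epsilon^3)$ in \cite{FLZ}. Theorem~\ref{thm:escape} treats a narrower class, but lets the Hessian move by much more than $\epsilon$. We take the idea of coupling two runs from \cite{JGNKJ}. We combine it with an indefinite Lyapunov function, a classical tool for proving instability.

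\medskip\noindent\textbf{Failure to escape:}
Gradient descent can need exponential time to pass a chain of saddles \cite{DJL}, but small perturbations remove that obstruction. Multiplicative noise that vanishes at a critical point or on an invariant set can attract SGD to it \cite{ZLSU,CKYG}. Noise also induces a drift along manifolds of minimizers \cite{DML}. Our example has a single critical point, its noise does not depend on the iterate, and it tolerates arbitrary perturbations of a fixed size.

\section{Main Results}

\subsection{Required properties}

\begin{definition}
The class $\Sad(\epsilon,b,L)$ consists of the $C^2$ functions $f(x,y)$ on $\reals^{d_1}\times\reals^{d_2}$, in any dimensions, that satisfy everywhere
\[
\|\nabla^2f\|\le L,\qquad \nabla^2_{xx}f\preceq-\epsilon I,\qquad \nabla^2_{yy}f\succeq0,\qquad \|\nabla^2_{xy}f\|\le b.
\]
\end{definition}

Conditions of this form hold near every nondegenerate saddle. We impose them globally to isolate the task of escaping. In particular, $\lambda_{\min}(\nabla^2f)\le-\epsilon$ at every point, so there is no local minimum in which to get stuck. As in \cite{WLA}, we measure escape by a decrease of the objective:
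\[
\tau_F:=\min\{t:f(w_t)\le f(w_0)-F\},\qquad F>0.
\]

\begin{definition}
A \textbf{$(\sigma,\gamma)$-noise} is an i.i.d.\ mean-zero sequence with $\|\xi_t\|\le\sigma$ and the following property. For some unit vector $e$ in the $x$ block, $\xi_t$ and its reflection $\xi_t-2\ip{\xi_t}{e}e$ have the same law, and $\Pr(\ip{\xi_t}{e}^2\ge\gamma)\ge\frac12$.
\end{definition}

When $x$ is a scalar, as in our trap, this implies CNC with parameter $\gamma/4$. To see this, let $v=(v_x,v_y)$ be a unit bottom eigenvector of $H=\nabla^2f(w_t)$. Then
\[
\lambda_{\min}(H)\,(v_x^2-\|v_y\|^2)=H_{xx}v_x^2-v_y^\top H_{yy}v_y\le0,
\]
so $v_x^2\ge\frac12$. By the symmetry, $\E_t\ip{m_t}{v}^2\ge\E_t\ip{\xi_t}{v}^2\ge v_x^2\,\E\ip{\xi_t}{e}^2\ge\gamma/4$.

\subsection{Escape and trapping results}

\begin{theorem}[Escape]\label{thm:escape}
Suppose $\Theta\le1-\theta$ for some $\theta>0$. Take any $f\in\Sad(\epsilon,b,L)$, any $(\sigma,\gamma)$-noise, any $w_0$, and any $F>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
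\[
\tau_F\le C\,\frac{1-\beta}{\theta\eta\epsilon}\,\log\frac2\delta\;\log\frac{\sigma^2+\epsilon F}{\theta\eta\epsilon\gamma\delta}.
\]
\end{theorem}

\begin{theorem}[Trap]\label{thm:trap}
For every $\theta\in(0,1]$ there is $c_\theta>0$ with the following property. Let $\rho>0$, and suppose
\begin{equation}\label{eq:hyp}
\min\{\mu L,1\}+\frac{\mu b^2}{\epsilon}\ge1+\theta,\qquad b_*:=\sqrt{\epsilon/\mu}\le c_\theta\min\{L,1/\mu\}.
\end{equation}
Then there are $\sigma,\sigma',R,R',c>0$, independent of $d$, such that for every $d$ one can find
\begin{itemize}
\item $f\in\Sad(\epsilon,b,L)$ on $\reals\times\reals^{3d}$, with $\rho$-Lipschitz Hessian, whose only critical point is $0$, and
\item an i.i.d.\ mean-zero sequence $\xi^0_t$ in the $y$ block, with $\|\xi^0_t\|\le\sigma-\sigma'$,
\end{itemize}
for which the following holds with probability at least $1-Ce^{-cd}$. For every sequence with $\|\xi'_t\|\le\sigma'$, the run from $w_0=0$ with noise $\xi_t=\xi^0_t+\xi'_t$ satisfies
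\[
f(w_t)>f(0)\quad\text{and}\quad R'\le\|w_t\|\le R\qquad\text{for all }1\le t\le e^{cd}.
\]
The product $\rho R$ does not depend on $\rho$. If $\mu L\le\theta/4$, then $R\le C_\theta b_*/\rho$ and $\sigma^2\le C_\theta b_*^3/(h\rho^2)$.
\end{theorem}

Taking $\xi'_t$ to be independent signs $\pm\sqrt\gamma$ in the coordinate $x$, with $\sqrt\gamma\le\sigma'$, gives a $(\sigma,\gamma)$-noise. The two theorems therefore concern the same model, and their thresholds match. Indeed, fix $\eta,\beta,L$ and the ratio $b^2/\epsilon>0$. If $\Theta<1$, Theorem~\ref{thm:escape} applies for every $\epsilon$. If $\Theta>1$, then (\ref{eq:hyp}) holds for some $\theta$ and all small $\epsilon$.

\begin{corollary}[Momentum causes the trap]\label{cor:sep}
Fix $\beta\in(0,1)$ and $\eta>0$. For all small $\epsilon$ there are $b,L,\sigma,\gamma,c>0$ such that, for every $d$, some $f\in\Sad(\epsilon,b,L)$ on $\reals^{3d+1}$ and some $(\sigma,\gamma)$-noise have both of the following properties from $w_0=0$.
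\begin{itemize}
\item With parameters $(\eta,\beta)$, with probability at least $1-Ce^{-cd}$, we have $\tau_F>e^{cd}$ for every $F>0$.
\item Plain SGD with any step size $\eta'\le\eta/(1-\beta)$ has $\tau_F=\tilde O(1/(\beta\eta'\epsilon))$ with probability $1-\delta$, and this bound does not depend on $d$.
\end{itemize}
\end{corollary}

Next we tune the step size. Fix $\epsilon,L,\rho,\sigma,F$, and define the worst-case escape time
\[
\mathcal T(\eta,\beta):=\limsup_{\gamma\to0}\frac{\sup\operatorname{median}(\tau_F)}{\log(1/\gamma)}.
\]
The supremum is over all $f\in\Sad(\epsilon,L,L)$ with $\rho$-Lipschitz Hessian, all $(\sigma,\gamma)$-noises, and all $w_0$. We consider $\eta\le4/L$, since larger steps are unstable even on $Ly^2/2$.

\begin{corollary}[The factor $1-\beta$ is inverted]\label{cor:tuned}
If $\epsilon\le(1-\beta)^2L/C$ and $\rho^2\sigma^2\ge CL^5/((1-\beta)\epsilon)$, then, up to absolute constant factors,
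\[
\inf_{0<\eta\le4/L}\mathcal T(\eta,\beta)\asymp\frac{L^2}{(1-\beta)\,\epsilon^2}.
\]
\end{corollary}

The corollaries are proved in Appendix~\ref{app:cor}.

\medskip\noindent\textbf{Remark 1: (constraints on $\beta$)}
Take $\eta=\epsilon^5$, the order used in \cite{WLA}, and $1-\beta=c_0\epsilon^{11/4}$ for a small absolute constant $c_0$. Then $b_*\asymp c_0\epsilon^{3/4}$ and $h=\epsilon^{9/4}/c_0$. For small $\epsilon$, apply Theorem~\ref{thm:trap} with $\theta=\rho=1$, $b=\sqrt2\,b_*$ and $L=b_*/c_1$, where $c_1$ is $c_\theta$ at $\theta=1$. This gives a trap with $L,\rho,\sigma\le1$ in which $\|\nabla f(w_t)\|\le LR=O(\epsilon^{3/2})$ throughout.

Constraints 4--6 of \cite{WLA} all hold here: $\eta\le(1-\beta)/L$, $\eta\le(1-\beta)/\epsilon$, and the time (\ref{eq:wla}) exceeds $1+2\beta/(1-\beta)$. So these constraints are not enough for (\ref{eq:alg}) to escape. This does not contradict their theorem, which imposes three further constraints on $\beta$, scales $\eta$ with $\gamma^2$, and uses occasional long steps.

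\medskip\noindent\textbf{Remark 2: (the three trajectory properties)}
Along the trapped run, the properties assumed in \cite{WLA} hold with constants independent of $d$. Choose $\rho$ so that $LR<\epsilon$. APAG is required only where $\|\nabla f\|\ge\epsilon$, so it is vacuous. Also $\|m_t\|\le c_m:=(LR+\sigma)/(1-\beta)$. The other two properties are
\begin{align*}
\text{GrACE:}\quad&\E_t\big[\eta\ip{\nabla f(w_t)}{g_t-m_t}+\tfrac{\eta^2}{2}m_t^\top\nabla^2f(w_t)m_t\big]\le\eta^2c_h,\\
\text{APCG:}\quad&\E_t\ip{\nabla f(w_t)}{M_tm_t}\ge-c'\eta\|M_t\|\,\|\nabla f(w_t)\|^2,
\end{align*}
for certain matrices $M_t$ determined by $w_t$. The first holds with $c_h=\epsilon c_m/\eta+Lc_m^2/2$. The second is trivial at $t=0$. For $t\ge1$ it holds with $c'=c_m/(\eta\epsilon R')$, because our objective satisfies $\|\nabla f(w)\|\ge\epsilon\|w\|$ (Lemma~\ref{lem:f}).

\subsubsection{Escaping below the threshold}

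The key to Theorem~\ref{thm:escape} is that two coupled runs separate exponentially fast, however the Hessian varies along them.

\begin{lemma}\label{lem:cone}
Let $f\in\Sad(\epsilon,b,L)$ and $\Theta\le1-\theta$. Suppose two runs have the same start and the same noise, except that their noise at time $t_0$ differs by a vector in the $x$ block. Then $\kappa:=\theta h\epsilon\le(1-\beta)/2$, and for all $t\ge1$,
\[
\|w_{t_0+t}-w'_{t_0+t}\|^2\ge(1+\kappa)^{t-1}\|w_{t_0+1}-w'_{t_0+1}\|^2.
\]
\end{lemma}

\begin{proof}
Since $\mu\epsilon\le\mu L\le1-\theta$, we have $\kappa\le2\theta(1-\theta)(1-\beta)\le(1-\beta)/2$.

Let $p_t$ and $q_t$ be the $x$ and $y$ parts of the difference at time $t_0+t$, so that $p_0=0$ and $q_0=q_1=0$. Averaging the Hessian over the segment between the runs gives, for $t\ge1$,
\[
\D p_t=A_tp_t-B_tq_t,\qquad \D q_t=-B_t^\top p_t-N_tq_t,
\]
where $A_t\succeq\epsilon I$, $\|B_t\|\le b$ and $0\preceq N_t\preceq LI$. Put $U_t:=p_t^\top A_tp_t+q_t^\top N_tq_t$. Then $\ip{p_t}{\D p_t}-\ip{q_t}{\D q_t}=U_t$, and by Cauchy--Schwarz,
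\begin{equation}\label{eq:cs}
\|\D q_t\|^2\le\Big(\tfrac{b}{\sqrt\epsilon}\sqrt{p_t^\top A_tp_t}+\sqrt L\sqrt{q_t^\top N_tq_t}\Big)^2\le\Big(\frac{b^2}{\epsilon}+L\Big)U_t.
\end{equation}
Every sequence $u$ satisfies
\[
\eta\,\D(\|u\|^2)_t=2\eta\ip{u_t}{\D u_t}+\|\dot u_{t+1}\|^2+\beta\|\dot u_t\|^2,\qquad
\|\dot u_{t+1}\|^2\le\beta\|\dot u_t\|^2+\frac{\eta^2}{1-\beta}\|\D u_t\|^2.
\]
The first relation follows by expanding the squares. The second follows from $\dot u_{t+1}=\beta\dot u_t+\eta\D u_t$ and convexity. Define
\[
V_t:=\|p_t\|^2-\beta\|p_{t-1}\|^2-\Big[\|q_t\|^2-\beta\|q_{t-1}\|^2+\frac{2\beta}{1-\beta}\|\dot q_t\|^2\Big].
\]
The two relations and (\ref{eq:cs}) give
\[
V_{t+1}-V_t\ge2\eta U_t-\frac{1+\beta}{1-\beta}\big(\|\dot q_{t+1}\|^2-\beta\|\dot q_t\|^2\big)\ge2\eta\big(U_t-\mu\|\D q_t\|^2\big)\ge2\eta\theta\epsilon\|p_t\|^2.
\]
The bracket in $V_t$ is nonnegative, because $\beta\|q_t-\dot q_t\|^2\le\|q_t\|^2+\frac{\beta}{1-\beta}\|\dot q_t\|^2$. Hence $P_t:=\|p_t\|^2$ satisfies
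\[
P_t\ge\beta P_{t-1}+V_t,\qquad V_{t+1}\ge V_t+2(1-\beta)\kappa P_t,\qquad P_0=0,\quad V_1=P_1.
\]
All coefficients are nonnegative, so $P_t$ dominates the solution with equalities. That solution is $P_1\sum_{j=0}^{t-1}r_1^{t-1-j}r_2^j$, where $r_1,r_2$ are the roots of $(r-1)(r-\beta)-2(1-\beta)\kappa r$. At $r=1+\kappa$ this polynomial is at most $\kappa(\kappa-1+\beta)<0$. So the roots are real, with $r_1>1+\kappa$ and $r_2=\beta/r_1\ge0$. Therefore $P_t\ge(1+\kappa)^{t-1}P_1$.
\end{proof}

Appendix~\ref{app:escape} turns this separation into a decrease of the objective.

\subsubsection{Trapping above the threshold}

Assume (\ref{eq:hyp}). Let $\alpha>0$ be sufficiently small in terms of $\theta$ alone, and set $c_\theta:=\alpha^2$ and $\lambda:=b_*/\alpha$. Then
\begin{equation}\label{eq:scales}
\lambda\le\alpha\min\{L,1/\mu\},\qquad \epsilon=\alpha^2\mu\lambda^2\le\alpha^2b_*,\qquad \mu\epsilon\le\alpha^4.
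\end{equation}
We lower $L$ and $b$ to leave room for error terms. Define
\[
p:=\max\{0,\min\{\mu L,1\}-\theta/4\},\qquad L':=p/\mu,\qquad b':=b_*\sqrt{1-p+\theta/4}.
\]
By (\ref{eq:hyp}), $b^2\ge b'^2+\theta b_*^2/2$. Also $L-L'\ge\frac\theta4\min\{L,1/\mu\}$. It follows that
\begin{equation}\label{eq:room}
1-p\ge\theta/4,\qquad \theta b_*/2\le b'\le\tfrac54b_*,\qquad b'+\theta b_*/8\le b,\qquad L'+3\lambda\le L.
\end{equation}

Write $w=(x,z,u_1,u_2)\in\reals\times(\reals^d)^3$ and $y=(z,u_1,u_2)$. For a length $\ell>0$, put $n:=(2u_2-u_1)/\ell$. The trap is the polynomial
\[
f_0(w):=-\frac\epsilon2x^2+\frac\epsilon2\|z\|^2+\frac\lambda2\|u_1\|^2+\lambda\|u_2\|^2+b'x\ip{n}{z}+\frac{L'}{2}\ip{n}{z}^2.
\]
The next lemma, proved in Appendix~\ref{app:f}, modifies it so that it belongs to our class globally.

\begin{lemma}\label{lem:f}
There are $\nu\in(0,\frac14]$ and $\ell>0$, independent of $d$, and $f\in\Sad(\epsilon,b,L)$ with $\rho$-Lipschitz Hessian, such that:
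\begin{enumerate}
\item[(a)] On the subspace $\{x=0,z=0\}$ we have $f=f_0$ and $\nabla f=\nabla f_0$. At its points with $\|n\|\le1+\nu$, also $\nabla^2f=\nabla^2f_0$.
\item[(b)] Everywhere, $\|\nabla f(w)\|\ge\epsilon\|w\|$ and $f(w)\ge\frac\lambda2(\|u_1\|^2-x^2-\|z\|^2)$.
\item[(c)] The product $\rho\ell$ does not depend on $\rho$, and it is at most $C_\theta b_*$ if $L'=0$.
\end{enumerate}
\end{lemma}

For $k\ge0$, let $G_\varsigma(k)$ be the impulse response of heavy ball at curvature $\varsigma$. That is, the solution of $(\D+\varsigma)u=e$ with $u_0=u_{-1}=0$ is
\[
u_t=(G_\varsigma*e)_t:=\sum_{k=0}^tG_\varsigma(k)e_{t-k},\qquad G_\varsigma(0)=0,\quad G_\varsigma(1)=\eta.
\]
Put $\bar a:=G_\lambda-2G_{2\lambda}$, $a:=\bar a/\|\bar a\|_2$ and $\sigma_0:=\ell/\|\bar a\|_2$. The noise is
\[
\xi^0_t:=(0,0,\sigma_0\omega_t,\sigma_0\omega_t),\qquad \omega_t\text{ i.i.d.\ uniform on }\{\pm d^{-1/2}\}^d.
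\]
By Lemma~\ref{lem:f}(a), the run with $\xi'=0$ stays in the subspace $\{x=0,z=0\}$. We call it the \emph{reference run}. It is given by
\[
w^0=(0,0,u^0_1,u^0_2),\qquad u^0_i=-\sigma_0\,G_{i\lambda}*\omega,\qquad n_t=(a*\omega)_t.
\]
The stationary correlation of $n_t$ is $Q(k):=\sum_ja_ja_{j+k}$. The feedback through $z$ is described by the kernel $K(k):=G_\epsilon(k)Q(k)$. Hats denote generating functions, so $\hat K(\zeta)=\sum_kK(k)\zeta^k$. Part (a) of the next lemma is the rigorous form of the calculation in Section~\ref{sec:idea}.

\begin{lemma}\label{lem:kernel}
Let $\mu':=-\hat K(1)$. For all complex $|\zeta|\le1$,
\[
\text{(a) }|\mu'-\mu|\le C\alpha\mu,\qquad
\text{(b) }|\hat K(\zeta)-\hat K(1)|\le\frac{C|1-\zeta|}{h\lambda^2},\qquad
\text{(c) }\re\hat K(\zeta)\ge-\frac{\mu}{1-2\mu\epsilon}.
\]
\end{lemma}

These estimates imply that the dynamics linearized along the reference run are stable, even though each Hessian has an eigenvalue at most $-\epsilon$.

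\begin{lemma}\label{lem:stable}
There are $\iota\in(0,\nu]$ and $\Gamma<\infty$, independent of $d$ and $T$, with the following property. Suppose
\begin{equation}\label{eq:gram}
|\ip{n_t}{n_j}-\E\ip{n_t}{n_j}|\le\iota\qquad\text{for all }0\le j,t\le T.
\end{equation}
If $\D\Delta_t=-\nabla^2f(w^0_t)\Delta_t+e_t$ and $\Delta_0=\Delta_{-1}=0$, then $\|\Delta_t\|\le\Gamma\max_{j<t}\|e_j\|$ for $1\le t\le T$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:kernel} and~\ref{app:stable}. Appendix~\ref{app:trap} completes the proof of Theorem~\ref{thm:trap}. There we show that (\ref{eq:gram}) holds for an exponentially long time, and we treat $\xi'_t$ and the Taylor remainder as the input $e_t$.

\section{Conclusion}

On concave--convex saddles with additive noise, the speed-up found by Wang, Lin and Abernethy holds up to $\Theta=1$ and in general no further. Past that point, inertia turns noise in the convex directions into a force that holds the iterate at the saddle.

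Several questions remain. Our trap needs enough noise, and we have not determined the threshold under a prescribed small bound on $\rho\sigma$. The constants $c$ and $\sigma'$ are independent of the dimension, but we have not quantified them. We also do not know whether occasional long steps, or other step size schedules, can always break such a trap.

\appendix

\section{Proof of Theorem~\ref{thm:escape}}\label{app:escape}

\textbf{A run that has not escaped has not moved far.}
Insert $\nabla f(w_t)=(\beta\dot w_t-\dot w_{t+1})/\eta-\xi_t$ into the smoothness inequality. This gives
\[
f(w_{t+1})-f(w_t)\le\frac{\beta}{2\eta}\big(\|\dot w_t\|^2-\|\dot w_{t+1}\|^2\big)-\Big(\frac1h-\frac L2\Big)\|\dot w_{t+1}\|^2+\sigma\|\dot w_{t+1}\|.
\]
Since $hL/2\le\mu L\le1-\theta$, the last two terms sum to at most $-\frac{\theta}{2h}\|\dot w_{t+1}\|^2+\frac{h\sigma^2}{2\theta}$. Summing over time and using Cauchy--Schwarz,
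\begin{equation}\label{eq:local}
f(w_t)-f(w_0)\le-\frac{\theta}{2ht}\|w_t-w_0\|^2+\frac{h\sigma^2t}{2\theta}.
\end{equation}
Put
\[
Z:=\frac{\sigma^2+\epsilon F}{\theta\eta\epsilon\gamma\delta},\qquad J:=\lceil4\log(1/\delta)\rceil,\qquad T_0:=\Big\lceil\frac{C\log Z}{\kappa}\Big\rceil,\qquad u:=\kappa T_0.
\]
We have $\gamma\le\sigma^2$, $\theta\eta\epsilon\le\kappa\le\frac12$ and $\eta\epsilon\le2$. Hence $Z\ge2$ and $1/\theta\le2Z$. Also $J\le4/\delta$ and $u\ge1$. By (\ref{eq:local}), if $t\le JT_0$ and $t<\tau_F$, then
\begin{equation}\label{eq:ball}
\|w_t-w_0\|^2\le\frac{2J^2u^2(\sigma^2+\epsilon F)}{\theta^4\epsilon^2}\le128u^2Z^4\eta^2\gamma<2^{u-1}\eta^2\gamma.
\end{equation}
The last step holds when the constant in $T_0$ is large enough.

\medskip\noindent\textbf{Each block escapes with probability at least $1/4$.}
Let $t_0=jT_0$ with $0\le j<J$, and condition on $\xi_0,\dots,\xi_{t_0-1}$. Form a second run by reflecting $\xi_{t_0}$ along $e$. The two runs have the same conditional law. With probability at least $\frac12$ we have $\ip{\xi_{t_0}}{e}^2\ge\gamma$. In that case Lemma~\ref{lem:cone} and $1+\kappa\ge2^\kappa$ give
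\[
\|w_{t_0+T_0}-w'_{t_0+T_0}\|^2\ge4\eta^2\gamma(1+\kappa)^{T_0-1}\ge4\cdot2^{u-1}\eta^2\gamma.
\]
The runs then cannot both satisfy (\ref{eq:ball}) at time $t_0+T_0$, so at least one has $\tau_F\le t_0+T_0$. By symmetry, the conditional probability that $\tau_F\le t_0+T_0$ is at least $\frac14$. Therefore $\Pr(\tau_F>JT_0)\le(3/4)^J\le\delta$. \qed

\section{Proof of Lemma~\ref{lem:f}}\label{app:f}

We cut off the coupling terms slowly, and then repair the small loss of concavity and convexity. Derivatives are measured in operator norm, and no bound below depends on $d$. Put $S:=b'+L'$ and $r:=\|(x,z)\|$. The number $\nu\in(0,\frac14]$ is fixed at the end.

\medskip\noindent\textbf{Cutting off the coupling.}
Let $\psi:\reals^d\to\reals^d$ be the identity times a smooth radial cutoff, with $\psi(n)=n$ for $\|n\|\le1+\nu$ and $\|\psi\|\le1+2\nu$. Its first three derivatives are bounded by $C_\nu$. Let $\chi(r):=\chi_0(\nu\log r)$, where $\chi_0:\reals\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $j=1,2,3$, the $j$th derivative of $\chi$ in $(x,z)$ is at most $C\nu r^{-j}$, and it vanishes unless $1\le r\le e^{1/\nu}$. For $M\ge1$ and $v\in\reals^d$, define
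\[
\Phi_1(x,z,v):=\chi(r)\Big(b'x\ip{\psi}{z}+\frac{L'}{2}\ip{\psi}{z}^2\Big),\qquad \psi=\psi(v/M).
\]
Its Hessian is
\[
\nabla^2\Phi_1=\chi(r)\Lambda+E_1,\qquad
\Lambda:=\begin{pmatrix}0&b'\psi^\top&0\\ b'\psi&L'\psi\psi^\top&0\\0&0&0\end{pmatrix},
\]
where $E_1$ collects the terms in which $\chi$ or $\psi$ is differentiated. The terms with no derivative of $\psi$ are at most $C\nu S$, and they vanish for $r<1$. The other terms are at most $C_\nu S(r/M+r^2/M^2)$, and they vanish for $r>e^{1/\nu}$. Choosing $M$ large in terms of $\nu$, we get
\[
\|E_1\|\le C_0\nu S\min\{r,1\}
\]
for an absolute constant $C_0$. The third derivative of $\Phi_1$ is at most $C_\nu S$.

\medskip\noindent\textbf{Restoring concavity and convexity.}
Let $\varphi(r):=r/(1+r)$ and $W(x,z):=\varphi(r)(\|z\|^2-x^2)$. Away from the origin, $\|\nabla^jW\|\le C\varphi(r)r^{2-j}$ for $j\le3$. So $W$ is $C^2$, its Hessian vanishes at the origin, and the Hessian is bounded by $C$ and is $C$-Lipschitz.

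For a unit vector $e\in\reals^d$, put $k_1:=\ip{e}{z}^2/r^2\in[0,1]$ and $k_2:=(\|z\|^2-x^2)/r^2\in[-1,1]$. Using $0\le r\varphi'\le\varphi$ and $r^2|\varphi''|\le2r\varphi'$,
\[
e^\top\nabla^2_{zz}W\,e=2\varphi+4r\varphi'k_1+k_2\big(r^2\varphi''k_1+r\varphi'(1-k_1)\big)\ge\varphi\ge\tfrac12\min\{r,1\}.
\]
Exchanging the roles of $x$ and $z$ gives $\partial^2_xW\le-\frac12\min\{r,1\}$.

Set $\Phi:=\Phi_1+2C_0\nu SW$. Its Hessian is $C_\nu S$-Lipschitz and equals $\chi\Lambda+E$. Here $E=0$ when $r=0$, and for an absolute constant $C_1$,
\begin{equation}\label{eq:E}
\|E\|\le C_1\nu S,\qquad E_{xx}\le0,\qquad E_{(z,v),(z,v)}\succeq-C_1\nu S\begin{pmatrix}0&0\\0&I\end{pmatrix}.
\end{equation}

\noindent\textbf{The objective.}
Fix $\nu$ by $(C_1+5)\nu S=\theta b_*/8$. By (\ref{eq:room}), $\nu\le\frac14$, and so $(1+2\nu)^2\le1+5\nu$. Let $\ell_0:=C_\nu S/\rho$, where $C_\nu S$ is the Lipschitz constant above, and let $\ell:=\sqrt5M\ell_0$. Define
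\[
f(w):=-\frac\epsilon2x^2+\frac\epsilon2\|z\|^2+\frac\lambda2\|u_1\|^2+\lambda\|u_2\|^2+\ell_0^2\,\Phi\Big(\frac{x}{\ell_0},\frac{z}{\ell_0},\frac{2u_2-u_1}{\sqrt5\,\ell_0}\Big).
\]
The map $(u_1,u_2)\mapsto(2u_2-u_1)/\sqrt5$ has norm one, so $\nabla^2f$ is $\rho$-Lipschitz. The argument of $\psi$ is exactly $n$, which gives (a). By (\ref{eq:scales}), (\ref{eq:room}) and (\ref{eq:E}),
\begin{gather*}
\partial_x^2f\le-\epsilon,\qquad \nabla^2_{yy}f\succeq\min\{\epsilon,\lambda-\theta b_*/8\}I=\epsilon I,\\
\|\nabla^2_{xy}f\|\le b'+\theta b_*/8\le b,\qquad \|\nabla^2f\|\le2\lambda+S+\theta b_*/8\le L'+3\lambda\le L.
\end{gather*}
Thus $f\in\Sad(\epsilon,b,L)$.

Since $\nabla f(0)=0$, integrating the Hessian along $[0,w]$ gives $\ip{(-x,y)}{\nabla f(w)}\ge\epsilon\|w\|^2$. This is the first claim of (b). The Hessian of $f$ in the variables $(x,z)$ is at least $-(\epsilon+b'+\theta b_*/8)I\succeq-\lambda I$. Taylor expansion from $(0,0,u_1,u_2)$ then gives the second claim.

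Finally, $\rho\ell=\sqrt5MC_\nu S$. If $L'=0$, then $S=b_*\sqrt{1+\theta/4}$, so $\nu$ and $M$ depend only on $\theta$. This proves (c). \qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

On sequences with $u_0=u_{-1}=0$, the operator $\D$ multiplies the generating function by
\[
D(\zeta):=\frac{(1-\zeta)(1-\beta\zeta)}{\eta\zeta}.
\]
Hence $\hat G_\varsigma=1/(D+\varsigma)$, and in particular $G_0(k)=h(1-\beta^k)$. Write $\mathrm{TV}(u):=\sum_k|u_{k+1}-u_k|$.

\begin{lemma}\label{lem:green}
Let $0<\varsigma\le1/(8\mu)$.
\begin{enumerate}
\item[(a)] $\varsigma G_\varsigma$ is a probability distribution with exponential tails. Its mean is $1/(h\varsigma)$, and its second moment is at most $3/(h\varsigma)^2$.
\item[(b)] $\mathrm{TV}(G_\varsigma)\le2h$, $\;0\le G_\varsigma\le h$, and $|G_\varsigma(k)-G_0(k)|\le\varsigma h^2k$.
\item[(c)] $|\zeta(D(\zeta)+\varsigma)|\ge|1-\zeta|/(4h)$ for $|\zeta|\le1$.
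\end{enumerate}
\end{lemma}

\begin{proof}
We have $\eta\varsigma\le(1-\beta)^2/4\le(1-\sqrt\beta)^2$. Therefore
\[
\eta\zeta(D+\varsigma)=1-(1+\beta-\eta\varsigma)\zeta+\beta\zeta^2=(1-r_+\zeta)(1-r_-\zeta)
\]
with real $0\le r_-\le r_+$. From $r_+r_-=\beta$ and $(1-r_+)(1-r_-)=\eta\varsigma$ we get $r_+<1$, $\beta\le r_-\le\sqrt\beta$, and $1-r_\pm\ge h\varsigma$.

(a) By the factorization, $\varsigma G_\varsigma$ is the law of $1+X_++X_-$, where $X_\pm$ are independent and $\Pr(X_\pm=j)=(1-r_\pm)r_\pm^j$. Its mean is $(1-\beta)/(\eta\varsigma)$. Its variance is $\sum_\pm r_\pm/(1-r_\pm)^2\le2/(h\varsigma)^2$.

(b) The recursion $\dot G_\varsigma(k+1)=\beta\dot G_\varsigma(k)+\eta(\mathbf 1_{k=0}-\varsigma G_\varsigma(k))$ gives $\mathrm{TV}\le\beta\,\mathrm{TV}+2\eta$. Since $G_\varsigma$ starts at $0$ and tends to $0$, it is at most $\mathrm{TV}/2$. The last claim follows from $G_0-G_\varsigma=\varsigma\,G_0*G_\varsigma$.

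(c) We have $|1-\zeta|\le|1-r_+\zeta|+(1-r_+)\le2|1-r_+\zeta|$ and $|1-r_-\zeta|\ge1-\sqrt\beta\ge(1-\beta)/2$.
\end{proof}

By (\ref{eq:scales}), Lemma~\ref{lem:green} applies to every $\varsigma\in(0,2\lambda]$.

\medskip\noindent\textbf{Bounding the filter.}
The sequence $\lambda\bar a=\lambda G_\lambda-2\lambda G_{2\lambda}$ is a difference of two probability distributions. Hence
\[
\sum\bar a_k=0,\quad \sum k\bar a_k=\frac{1}{2h\lambda^2},\quad \sum|\bar a_k|\le\frac2\lambda,\quad \sum k|\bar a_k|\le\frac{2}{h\lambda^2},\quad \sum k^2|\bar a_k|\le\frac{4}{h^2\lambda^3}.
\]
Let $k_0:=16/(h\lambda)$. By the last bound, $\sum_{k>k_0}k|\bar a_k|\le1/(4h\lambda^2)$. So $1/(4h\lambda^2)\le\sum_{k\le k_0}k\bar a_k\le k_0^{3/2}\|\bar a\|_2$, which gives
\begin{equation}\label{eq:norm}
\|\bar a\|_2\ge\tfrac1{256}\sqrt{h/\lambda}.
\end{equation}
Also $\|\bar a\|_\infty\le2h$ and $\mathrm{TV}(\bar a)\le6h$. Since $Q(0)=1$ and $Q(0)+2\sum_{k\ge1}Q(k)=(\sum a_k)^2=0$, we obtain
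\begin{gather*}
\sum_{k\ge1}Q(k)=-\frac12,\qquad |1-Q(k)|\le k\|a\|_\infty\mathrm{TV}(a)\le Ckh\lambda,\\
\sum_{k\ge1}k|Q(k)|\le\|a\|_1\sum_jj|a_j|\le\frac{C}{(h\lambda)^2}.
\end{gather*}

\noindent\textbf{Proof of (a).}
Using $\mu=h(\frac12+\sum_{k\ge1}\beta^k)$, we can write
\[
\mu'-\mu=h\sum_{k\ge1}\beta^k(Q(k)-1)+\sum_{k\ge1}(G_0(k)-G_\epsilon(k))Q(k).
\]
In absolute value, the first term is at most $Ch^2\lambda/(1-\beta)^2\le C\mu^2\lambda$, and the second is at most $C\epsilon/\lambda^2$. By (\ref{eq:scales}), both are at most $C\alpha\mu$.

\medskip\noindent\textbf{Proof of (b).}
Since $|1-\zeta^k|\le k|1-\zeta|$, the difference is at most $|1-\zeta|\,h\sum_kk|Q(k)|$.

\medskip\noindent\textbf{Proof of (c).}
On the unit circle, $\eta\re D=-\frac{1+\beta}{2}|1-\zeta|^2$ and $\eta|D|\ge(1-\beta)|1-\zeta|$. This gives the passivity inequality $\re D+\mu|D|^2\ge0$. In terms of $D+\epsilon$ it reads
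\[
(1-2\mu\epsilon)\re(D+\epsilon)+\mu|D+\epsilon|^2\ge\epsilon(1-\mu\epsilon)>0.
\]
Dividing by $|D+\epsilon|^2$ gives $\re\hat G_\epsilon\ge-\mu/(1-2\mu\epsilon)$ on the circle. By the minimum principle, the same holds on the disc. By Parseval's identity,
\[
\hat K(\zeta)=\frac1{2\pi}\int_0^{2\pi}\hat G_\epsilon(\zeta e^{is})\,|\hat a(e^{is})|^2\,ds,\qquad \frac1{2\pi}\int_0^{2\pi}|\hat a(e^{is})|^2\,ds=1.
\]
So $\hat K(\zeta)$ is an average of values of $\hat G_\epsilon$, and (c) follows. \qed

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Under (\ref{eq:gram}) we have $\|n_t\|^2\le1+\nu$, so $\nabla^2f(w^0_t)=\nabla^2f_0(w^0_t)$. In this Hessian, the blocks $u_1,u_2$ decouple from $(x,z)$. In this section, $x_t$ and $z_t$ denote components of $\Delta_t$. With $s_t:=\ip{n_t}{z_t}$ and $\phi_t:=b'x_t+L's_t$, they satisfy
\[
(\D-\epsilon)x_t=-b's_t+e^x_t,\qquad(\D+\epsilon)z_t=-\phi_tn_t+e^z_t.
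\]
Solve the second equation with $G_\epsilon$ and take the inner product with $n_t$. This gives the scalar system
\begin{equation}\label{eq:scalar}
(\D-\epsilon)x+b's=e^x,\qquad s+K*(b'x+L's)=e^s,
\end{equation}
where
\begin{equation}\label{eq:es}
e^s_t:=\ip{n_t}{(G_\epsilon*e^z)_t}-\sum_{k=1}^tG_\epsilon(k)\big(\ip{n_t}{n_{t-k}}-Q(k)\big)\phi_{t-k}.
\end{equation}

\noindent\textbf{The scalar system is stable.}
As an identity of formal power series, (\ref{eq:scalar}) reads
\begin{equation}\label{eq:matrix}
\begin{pmatrix}\zeta(D-\epsilon)&\zeta b'\\ b'\hat K&1+L'\hat K\end{pmatrix}\begin{pmatrix}\hat x\\ \hat s\end{pmatrix}=\begin{pmatrix}\zeta\hat e^x\\ \hat e^s\end{pmatrix}.
\end{equation}
Since $|K|\le G_\epsilon$, the matrix is analytic in a neighborhood of the closed unit disc. We show that its determinant has no zero in that disc. By Lemma~\ref{lem:kernel}(c), (\ref{eq:scales}) and (\ref{eq:room}),
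\[
\re(1+L'\hat K)\ge1-\frac{p}{1-2\mu\epsilon}\ge\frac\theta8.
\]
Define the net restoring curvature
\[
\epsilon':=\frac{\mu'b'^2}{1-\mu'L'}-\epsilon=\epsilon\cdot\frac{(\mu'/\mu)(1+\theta/4)-1}{1-(\mu'/\mu)p}.
\]
By Lemma~\ref{lem:kernel}(a), $|\mu'/\mu-1|\le\theta/32$ for small $\alpha$. The numerator then lies in $[\frac{27}{128}\theta,\frac{37}{128}\theta]$, and the denominator is at least $\frac{7}{32}\theta$. So $0<\epsilon'\le2\epsilon$. The determinant divided by $1+L'\hat K(\zeta)$ equals
\[
\zeta(D(\zeta)+\epsilon')-\zeta b'^2\,\frac{\hat K(\zeta)-\hat K(1)}{(1+L'\hat K(\zeta))(1+L'\hat K(1))}.
\]
At $\zeta=1$ this is $\epsilon'>0$. For $\zeta\ne1$, the first term has modulus at least $|1-\zeta|/(4h)$ by Lemma~\ref{lem:green}(c). The second has modulus at most $C\alpha^2\theta^{-2}|1-\zeta|/h$ by Lemma~\ref{lem:kernel}(b). This is smaller for small $\alpha$, so the determinant does not vanish.

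The inverse of the matrix in (\ref{eq:matrix}) is therefore analytic on a disc of radius greater than one, and its Taylor coefficients are absolutely summable. The matrix does not involve $d$. Hence there is $\Gamma_0$, independent of $d$, such that
\begin{equation}\label{eq:gain}
|x_t|+|s_t|\le\Gamma_0\Big(\max_{j<t}|e^x_j|+\max_{j\le t}|e^s_j|\Big).
\end{equation}

\noindent\textbf{Absorbing the error (\ref{eq:es}).}
Recall $S=b'+L'$, and set $\iota:=\min\{\nu,\epsilon/(4\Gamma_0S)\}$. For $1\le k\le t$,
\[
|\E\ip{n_t}{n_{t-k}}-Q(k)|=\Big|\sum_{j>t-k}a_ja_{j+k}\Big|\le\Big(\sum_{i>t}a_i^2\Big)^{1/2}.
\]
Choose $t_1$, independent of $d$, so that the right side is at most $\iota$ for $t\ge t_1$.

Fix $1\le T'\le T$. Put $\bar e:=\max_{j<T'}\|e_j\|$ and $Y:=\max_{t\le T'}(|x_t|+|s_t|)$. For $t_1\le t\le T'$, condition (\ref{eq:gram}) and $\sum_kG_\epsilon(k)=1/\epsilon$ give
\[
|e^s_t|\le(2\bar e+2\iota SY)/\epsilon.
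\]
For $t\le\min\{t_1,T'\}$, iterating the recursion for $\Delta$ with $\|\nabla^2f\|\le L$ bounds $\|\Delta_t\|$ by a multiple of $\bar e$ that does not depend on $d$. By (\ref{eq:es}), for these $t$ we get $|e^s_t|\le\Gamma_1\bar e$, with $\Gamma_1$ independent of $d$. Now (\ref{eq:gain}) yields
\[
Y\le\Gamma_0(1+\Gamma_1+2/\epsilon)\bar e+Y/2,
\]
which bounds $Y$ by a multiple of $\bar e$. Finally, $\|z_t\|\le(2SY+\bar e)/\epsilon$, and the $u_1$ and $u_2$ components of $\Delta_t$ each have norm at most $\bar e/\lambda$. \qed

\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}

Take $f$ from Lemma~\ref{lem:f}. By parts (a) and (b) of that lemma, $f(0)=0$ and $0$ is the only critical point. Set
\[
\sigma:=2\sigma_0,\qquad \sigma':=\min\Big\{\frac{1}{2\rho\Gamma^2},\frac{\eta\sigma_0}{16\Gamma},\frac{\sigma_0}{2}\Big\},\qquad R:=2\sigma_0\sqrt{h/\lambda},\qquad R':=\frac{\eta\sigma_0}{4}.
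\]
Then $\|\xi^0_t\|=\sqrt2\,\sigma_0\le\sigma-\sigma'$. Both $R$ and $\sigma$ are proportional to $\ell$, and (\ref{eq:norm}) gives $R\le C\ell$ and $\sigma^2\le C\ell^2\lambda/h$. Since $\mu L\le\theta/4$ implies $L'=0$, the claims about $R$ and $\sigma$ follow from Lemma~\ref{lem:f}(c).

\medskip\noindent\textbf{The reference run concentrates.}
The $d$ coordinate processes of $\sqrt d\,n_t$ are independent. At each time, each coordinate is a sum of independent signs with variance at most one. So $\ip{n_t}{n_j}$ is an average of $d$ independent products of sub-Gaussian variables, and each product has sub-exponential norm at most $C$. Bernstein's inequality \cite[Lemma 2.7.7 and Corollary 2.8.3]{V18} gives
\[
\Pr\big(|\ip{n_t}{n_j}-\E\ip{n_t}{n_j}|>\iota\big)\le2e^{-\iota^2d/C}.
\]
For the same reason, for $t\ge1$ and $i=1,2$, the ratio $\|u^0_{i,t}\|^2/\E\|u^0_{i,t}\|^2$ lies in $[\frac34,\frac54]$ except with probability $2e^{-\iota^2d/C}$. By Lemma~\ref{lem:green},
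\[
\sigma_0^2\eta^2\le\E\|u^0_{i,t}\|^2=\sigma_0^2\sum_{k\le t}G_{i\lambda}(k)^2\le\frac{\sigma_0^2h}{i\lambda}.
\]
Let $c:=\iota^2/(3C)$ and $T:=\lfloor e^{cd}\rfloor$. A union bound over $O(T^2)$ events shows that, with probability at least $1-Ce^{-cd}$, condition (\ref{eq:gram}) holds and
\begin{equation}\label{eq:ref}
\|u^0_{1,t}\|\ge\eta\sigma_0/2,\qquad\|w^0_t\|\le\sigma_0\sqrt{2h/\lambda}\qquad\text{for }1\le t\le T.
\end{equation}
This event does not involve $\xi'$. We work on it from now on.

\medskip\noindent\textbf{Every perturbed run follows the reference run.}
The difference $\Delta:=w-w^0$ satisfies
\[
\D\Delta_t=-\nabla^2f(w^0_t)\Delta_t+e_t,\qquad\|e_t\|\le\sigma'+\frac\rho2\|\Delta_t\|^2.
\]
If $\|\Delta_j\|\le2\Gamma\sigma'$ for all $j<t$, then $\|e_j\|\le\sigma'+2\rho\Gamma^2\sigma'^2\le2\sigma'$ for these $j$. Lemma~\ref{lem:stable} then gives $\|\Delta_t\|\le2\Gamma\sigma'$. By induction,
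\[
\|\Delta_t\|\le2\Gamma\sigma'\le\eta\sigma_0/8\qquad\text{for all }t\le T.
\]
Combine this with (\ref{eq:ref}) and $\eta\le\sqrt{h/\lambda}$. For $1\le t\le T$ we get
\[
\|u_{1,t}\|\ge3\eta\sigma_0/8,\qquad\|(x_t,z_t)\|\le\eta\sigma_0/8,\qquad R'\le\|w_t\|\le R.
\]
By Lemma~\ref{lem:f}(b), $f(w_t)>0=f(0)$. \qed

\section{Proofs of Corollaries~\ref{cor:sep} and~\ref{cor:tuned}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Take $\theta=\beta$, $b^2=(1+\beta)b_*^2$ and $L=b_*/c_\theta$. For small $\epsilon$ we have $\mu L=\sqrt{\mu\epsilon}/c_\theta\le\beta/2$, so (\ref{eq:hyp}) holds. Theorem~\ref{thm:trap}, with $\xi'_t$ equal to independent signs $\pm\sigma'$ in the coordinate $x$, gives the first claim with $\gamma=\sigma'^2$.

Plain SGD with $\eta'\le h$ has effective mass $\eta'/2\le\mu(1-\beta)/(1+\beta)$. Its value of $\Theta$ is therefore at most $\beta/2+(1-\beta)=1-\beta/2$. Theorem~\ref{thm:escape} gives the second claim.
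\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
For the upper bound, choose $\eta$ so that $\mu=\epsilon/(4L^2)$. Then $\Theta\le\frac12$ and $\eta\le2\mu\le4/L$. Theorem~\ref{thm:escape} gives $\mathcal T\le C/(h\epsilon)\le CL^2/((1-\beta)\epsilon^2)$.

For the lower bound, fix any $\eta\le4/L$, and let $c_1$ be $c_\theta$ at $\theta=1$.

\emph{When $b_*\le c_1L$.} Put $b_0:=\sqrt2\,b_*$ and $L_0:=b_*/c_1\le L$. Since $\mu\epsilon\le4\epsilon/((1-\beta)^2L)$, the assumption on $\epsilon$ gives $\mu L_0=\sqrt{\mu\epsilon}/c_1\le\frac14$. So Theorem~\ref{thm:trap} applies with $\theta=1$ to $\Sad(\epsilon,b_0,L_0)\subseteq\Sad(\epsilon,L,L)$. The squared norm of its noise is at most
\[
\frac{Cb_*^3}{h\rho^2}\le\frac{Cb_*^5}{(1-\beta)\epsilon\rho^2}\le\sigma^2.
\]
For each $\gamma\le\sigma'^2$, letting $d\to\infty$ shows that the supremum of the medians is infinite. Hence $\mathcal T=\infty$.

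\emph{When $b_*>c_1L$.} Now $h\le2(1-\beta)\epsilon/(c_1L)^2$. Take $f=-\epsilon x^2/2$, $w_0=0$ and noise $\pm\sqrt\gamma$ in $x$. With $X_t:=\max_{j\le t}|x_j|$ we have $X_{t+1}\le X_t+h(\epsilon X_t+\sqrt\gamma)$, and hence $X_t\le\sqrt\gamma\,e^{h\epsilon t}/\epsilon$. It follows that $\tau_F\ge\log(2\epsilon F/\gamma)/(2h\epsilon)$. Therefore $\mathcal T\ge c_1^2L^2/(4(1-\beta)\epsilon^2)$.
\end{proof}

\end{document}
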